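# Limits to improved testing inference in mixed linear models: poles and cube-root asymptotics of the Cox–Reid adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cox–Reid adjustment is used to reduce the influence of nuisance parameters on tests of fixed effects. Melo, Ferrari and Cribari-Neto extended the adjusted test in mixed linear models from one parameter of interest to several. We establish two limits to this method. For every smooth, identifiable, scale-invariant covariance structure with at least two parameters, we construct regular designs in which the adjusted profile likelihood is unbounded. When two effects are tested, this happens with probability tending to one on an open set of parameter values. When three or more are tested, it happens for every sample. With one effect and enough replication, such poles almost surely do not occur at interior maximizers. The second limit concerns many strata of fixed size, each with its own nuisance parameters. For each of the same structures there is a design in which even the scalar, locally maximized statistic diverges under the null hypothesis. In a trial with $q$ centres whose two arms have unequal, sufficiently large, fixed sizes, the local adjusted estimator converges at rate $q^{1/3}$ to a Chernoff limit, although the maximum likelihood estimator is asymptotically normal at rate $q^{1/2}$.

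*Key words:* Bartlett correction, Cube-root asymptotics, Fixed effects, Mixed linear models, Modified profile likelihood function.

## 1. Introduction

Repeated measures are commonly analysed with mixed linear models, and hypotheses on the fixed effects are often tested by the likelihood ratio. With few experimental units the $\chi^2$ approximation can be poor, and two refinements are in use. One rescales the statistic by a Bartlett factor. The other, due to Cox and Reid (1987), subtracts from the profile log-likelihood half the log-determinant of the observed nuisance information. DiCiccio and Stern (1994) showed how to combine them.

Zucker et al. (2000) worked out these refinements for a single fixed effect. Melo et al. (2009) extended them to a vector of effects and to nonlinear covariance structures. Adjustments of this kind are thought to help most when nuisance parameters are numerous. For $q$ strata of growing size $N$, Sartori (2003) showed that modifying the profile likelihood relaxes the sufficient condition for standard asymptotics from $q=o(N)$ to $q=o(N^3)$; see also Bellio et al. (2020).

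This theory expands the likelihood near a nondegenerate nuisance maximizer. It is known that such a description can fail elsewhere. Maddala (1971) noted multiple maxima in the random intercept model. Sugiura and Gupta (1987) and Drton (2008) studied them in the Behrens–Fisher problem, and Drton located the cusps at which the roots coalesce. Sundberg (2010) related flat and multimodal likelihoods to lack of fit. The conclusion of that work is reassuring, because under a correct model these events are rare.

Our goal is to show that their rarity does not protect the Cox–Reid test. The following holds for every smooth, identifiable, scale-invariant covariance structure with at least two parameters.

* The step from a scalar to a vector parameter of interest can make the globally maximized statistic infinite (Theorem 1). Given enough replication, dimension two is exactly where interior poles begin (Theorem 2).
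* With many strata of fixed size, there are designs in which the statistic diverges under the null hypothesis, even for a scalar parameter and a local search (Theorem 3). No smooth reparameterization of the covariance parameters prevents this.

We also find the exact asymptotics in a multi-centre trial with unequal arms (Theorem 4). They are of the cube-root type of Chernoff (1964) and Kim and Pollard (1990), although the model is Gaussian and the unadjusted likelihood behaves regularly. The underlying geometry is the cusp of Whitney (1955). We are not aware of earlier results giving these consequences for adjusted profile likelihoods.

Section 2 sets out the model and Section 3 states the general results. Sections 4 and 5 treat multi-centre trials and a cohort study, and Section 6 concludes. The theorems are proved in four appendices.

## 2. Mixed linear models

There are $N$ independent units, each with $\tau$ jointly normal responses having covariance matrix $V(\omega)$, where $\omega\in\Omega\subset\mathbb R^{m+1}$. A replicated unbalanced layout is included by treating one replicate as a unit. We arrange the $T=N\tau$ responses as a $\tau\times N$ matrix $Y$, and each covariate in the same way:
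$$
E(Y)=\sum_{a=1}^{p}\psi_aX_a+\sum_{b=1}^{n-p}\varsigma_bU_b .
$$
The $n$ covariates are linearly independent. The null hypothesis is $\mathcal H_0:\psi=\psi^{(0)}$, and the nuisance parameter is $\phi=(\varsigma,\omega)$.

**Assumption A.** The map $V$ is one-to-one, with positive definite values. There is a nonempty open set $\Omega_0\subset\Omega$ on which $V$ is a $C^\infty$ embedding, and $V(\Omega_0)$ is relatively open in $V(\Omega)$. Both $V(\Omega)$ and $V(\Omega_0)$ are closed under multiplication by positive constants.

We call $\phi$ *interior* if $\omega\in\Omega_0$. The assumption holds for $V=ZGZ^\top+\sigma^2I$ when $Z$ has full column rank less than $\tau$ and $G$ is unstructured or diagonal; there $\Omega_0=\{G\succ0\}$. It also holds for stationary first-order autoregressive errors. It is preserved by smooth reparameterization.

Put $R=Y-\sum\psi_aX_a$ and $z=R-\sum\varsigma_bU_b$. Up to a constant,
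$$
\ell=-\tfrac N2\log|V|-\tfrac12\operatorname{tr}(V^{-1}zz^\top). \tag{1}
$$
Let $\hat\phi(\psi)$ maximize (1) for fixed $\psi$, let $\ell_p(\psi)$ be the maximum, and let $j=-\ell_{\phi\phi}$. The adjusted profile log-likelihood and its test statistic are
$$
\ell_{pa}(\psi)=\ell_p(\psi)-\tfrac12\log\big|j(\psi,\hat\phi(\psi))\big|,\qquad
LR_{CR}=2\Big\{\sup_\psi\ell_{pa}(\psi)-\ell_{pa}(\psi^{(0)})\Big\}. \tag{2}
$$
The ordinary statistic $LR$ is formed from $\ell_p$ in the same way. The Bartlett-corrected statistic $LR^*_{CR}$ is $LR_{CR}$ divided by a positive factor.

Zucker et al. (2000) and Melo et al. (2009) first orthogonalize the parameters, replacing $\varsigma$ by $\xi=\varsigma+M(\omega)\psi$ for a suitable matrix $M$. For fixed $\psi$ this change has Jacobian determinant one, so it does not alter $|j|$ at a stationary point. Hence (2) is their statistic.

We call $\psi$ a *pole* if $\hat\phi(\psi)$ is unique and interior and $|j|=0$ there. We call $\ell_{pa}$ *unbounded* if it takes arbitrarily large values at points where $\hat\phi(\psi)$ is unique and interior and $|j|>0$. Neither notion involves boundary estimates or a choice among maximizers.

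If $V=\sigma^2V_0$ with $V_0$ known, then $\ell_{pa}=\{1-(n-p+2)/T\}\,\ell_p$ plus a constant, and the adjustment creates no singularity. One further covariance parameter is enough to change this.

## 3. Limits of the adjusted likelihood ratio test

### 3.1. Several parameters of interest

**Theorem 1.** *Suppose that Assumption A holds with $m\ge1$, and fix $\omega_0\in\Omega_0$. For every $N\ge4\tau$ there are covariates $E_1,E_2,E_3,U$ with the following properties, where $U$ is the only nuisance covariate.*

*(a) Let $p=2$, with covariates of interest $E_1,E_2$. There are $c,C>0$ such that, for all fixed effects and all $\omega$ in a neighbourhood of $\omega_0$, the function $\ell_{pa}$ has a pole and is unbounded with probability at least $1-Ce^{-cN}$.*

*(b) Let $p\ge3$, with covariates of interest including $E_1,E_2,E_3$. For every $Y$, the function $\ell_{pa}$ is unbounded and its poles form an unbounded set.*

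These designs are regular. The entries of $E_1,E_2,E_3,U$ are bounded uniformly in $N$, and their Fisher information is $N$ times a positive definite matrix that does not depend on $N$. With these covariates the likelihood itself is almost surely bounded.

When $\ell_{pa}$ is unbounded, $LR_{CR}=LR^*_{CR}=\infty$ for every null value at which $\ell_{pa}$ is finite, whatever the Bartlett factor. In case (b), the set $\{\psi:\ell_{pa}(\psi)\ge L\}$ is unbounded for every finite $L$. Thus confidence regions remain unbounded if they are calibrated against a local maximum.

The scalar case is different.

**Theorem 2.** *Suppose that Assumption A holds, $p=1$ and $N\ge(n+1)\tau$. For every design and almost every $Y$, the following holds simultaneously for all $\psi\in\mathbb R$: the matrix $j$ is nonsingular at every interior local maximizer of $\ell(\psi,\cdot)$. In particular, there is no pole.*

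### 3.2. Many nuisance parameters

A natural response to Theorem 1 is to test one effect at a time, or to maximize $\ell_{pa}$ only locally. Neither suffices when there are many strata.

Take $q$ independent strata of $N$ units each, with $N\ge4\tau$ fixed. Stratum $k$ has mean $\psi E_2+\varsigma_kU$ and covariance parameter $\omega_k$, with $E_2$ and $U$ as in Theorem 1. The scalar $\psi$ is common to all strata. The $\phi_k=(\varsigma_k,\omega_k)$ are estimated separately, and we take their true values to be equal but otherwise arbitrary. Then
$$
\ell_{pa}(\psi)=\sum_{k=1}^q g(Y_k-\psi E_2).
$$
Here $g$ is given by (2) when the stratum has a unique interior maximizer with $|j|>0$. Elsewhere we allow any convention that makes $g$ a finite Borel function.

**Theorem 3.** *Suppose that Assumption A holds with $m\ge1$, that $\mathcal H_0$ is true, and that $q\to\infty$. If $q^{3/5}r_q\to\infty$, then*
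$$
\sup_{|\psi-\psi^{(0)}|\le r_q}\ell_{pa}(\psi)-\ell_{pa}(\psi^{(0)})\longrightarrow\infty\quad\text{in probability.}
$$
*If $r_q=O(q^{-1/2})$, the same quantity formed from $\ell_p$ is bounded in probability.*

The divergence therefore occurs inside windows much narrower than the standard error, which is of order $q^{-1/2}$. The null rejection probability of the adjusted test tends to one. This remains true after division by any positive factor that is bounded in probability.

## 4. Multi-centre trials

We now give the exact asymptotics in a familiar heteroscedastic model. Each of $q$ centres has two arms, of sizes $N_1$ and $N_2$, with independent responses
$$
y_{k1i}\sim\mathcal N(\varsigma_k+\psi,\ \omega_{k1}),\qquad y_{k2i}\sim\mathcal N(\varsigma_k,\ \omega_{k2}).
$$
The nuisance parameters are all the $\varsigma_k$, $\omega_{k1}$ and $\omega_{k2}$. Let $\hat\psi$ be the maximum likelihood estimator and $W$ a standard two-sided Brownian motion.

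**Theorem 4.** *Fix $N_1>N_2\ge4$. Suppose that $\mathcal H_0$ holds and that the true pair of variances is the same in every centre. Let $q\to\infty$.*

*(a) $q^{1/2}(\hat\psi-\psi^{(0)})$ is asymptotically normal with mean zero, and $LR\Rightarrow c\chi^2_1$ for some $0<c<\infty$.*

*(b) There are constants $\nu>0$ and $\gamma\in\mathbb R$ such that, as processes on each compact interval,*
$$
q^{-1/3}\big\{\ell_{pa}(\psi^{(0)}+tq^{-1/3})-\ell_{pa}(\psi^{(0)})\big\}\ \Rightarrow\ \mathbb Z(t)=\nu W(t)-\tfrac12\gamma t^2 .
$$

*(c) For given variances and a given ratio $N_1/N_2$, we have $\gamma>0$ once the arm sizes are large enough. Suppose that $\gamma>0$, and let $\tilde\psi$ maximize $\ell_{pa}$ over $|\psi-\hat\psi|\le r_q$, where $r_q\to0$ and $q^{1/3}r_q\to\infty$. Then*
$$
q^{1/3}(\tilde\psi-\psi^{(0)})\Rightarrow\operatorname*{arg\,max}\mathbb Z,\qquad
2q^{-1/3}\{\ell_{pa}(\tilde\psi)-\ell_{pa}(\psi^{(0)})\}\Rightarrow2\max\mathbb Z .
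$$

*Parts (b) and (c) also hold, with other constants, if $j$ is replaced by the expected information at $\hat\phi(\psi)$.*

A constant factor thus restores the $\chi^2_1$ limit of the ordinary statistic. In the setting of (c), the adjusted statistic is of exact order $q^{1/3}$, and the adjusted estimator has asymptotic efficiency zero relative to $\hat\psi$.

The reason is that the fit in a centre may switch between two modes as $\psi$ varies. At a switch $\ell_p$ is continuous, but $\log|j|$ jumps. The accumulated jumps form the Brownian motion.

## 5. A cohort study

Poles also occur in ordinary designs. Suppose that three cohorts of equal size, with $N\ge6$ subjects in all, are measured at ages $(0,1)$, $(2,3)$ and $(4,5)$. We use the mean structure of the simulation study in Melo et al. (2009), with a random intercept only:
$$
y_{ij}=\beta_0+\beta_1t_{ij}+\beta_2x_{1i}+\beta_3x_{2i}+b_i+\epsilon_{ij}.
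$$
Here $x_{1i}$ and $x_{2i}$ are cohort indicators, $\operatorname{var}b_i=\omega_1$, $\operatorname{var}\epsilon_{ij}=\omega_2$ and $\psi=(\beta_2,\beta_3)$.

The subject means and the differences $y_{i2}-y_{i1}$ are independent, with variances $\lambda_1=\omega_1+\omega_2/2$ and $\lambda_2=2\omega_2$. Let $s_1$ be the pooled within-cohort variance of the means. Let $\bar d$ and $s_2$ be the average and variance of the differences. Both variances have divisor $N$.

Ignore for the moment the constraint $4\lambda_1\ge\lambda_2$, and maximize over $\beta_0,\lambda_1,\lambda_2$. It remains to minimize $\hat\lambda_1\hat\lambda_2$ over $\beta_1$, where
$$
\hat\lambda_1=s_1+e^2+\tfrac83(\beta_1-\mu)^2,\qquad \hat\lambda_2=s_2+(\beta_1-\bar d)^2 .
$$
In this formula $\mu$ and $e$ are the slope and the normalized quadratic contrast of the three cohort means, after the cohort effects $\psi$ have been subtracted. The map $\psi\mapsto(\mu,e)$ is an affine bijection.

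Suppose that $s_1<\frac83s_2$. Choose $\psi$ so that $e^2=\frac83s_2-s_1$ and $\mu=\bar d+2a$. With $x=\beta_1-\bar d-a$,
$$
\hat\lambda_1\hat\lambda_2=\tfrac83\{x^4+2(s_2-a^2)x^2+(s_2+a^2)^2\}.
$$
For $a^2\le s_2$ the unique minimizer is $x=0$. It is interior, because $\hat\lambda_1/\hat\lambda_2=8/3$. By the Schur complement formula, $|j|$ is a positive continuous multiple of $s_2-a^2$. Hence
$$
\ell_{pa}=-\tfrac12\log(s_2-a^2)+O(1)\to\infty\qquad\text{as }a^2\uparrow s_2 .
$$

Let $\varrho=\omega_1/(\omega_1+\omega_2)$. Whatever the fixed effects, $\ell_{pa}$ is unbounded with probability at least
$$
P\left\{\frac{\chi^2_{N-3}}{\chi^2_{N-1}}<\frac{32(1-\varrho)}{3(1+\varrho)}\right\}, \tag{3}
$$
where the two $\chi^2$ variables are independent. This bound tends to one if $\varrho<29/35$, and Table 1 shows that it is already large in small samples.

*Table 1. The lower bound (3), in percent, computed from the beta distribution.*

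| $N$ | $\varrho=0.25$ | $\varrho=0.50$ | $\varrho=0.75$ |
|---|---|---|---|
| 9 | 99.60 | 97.63 | 82.60 |
| 15 | 99.97 | 99.32 | 84.84 |

Now add interactions $\beta_4x_{1i}t_{ij}+\beta_5x_{2i}t_{ij}$, and test whether the three cohorts share one regression line, so that $p=4$. Subtracting $\beta_4x_{1i}t_{ij}$ from the responses leaves $s_1$ unchanged, while $s_2\to\infty$ as $\beta_4\to\infty$. For this hypothesis, $\ell_{pa}$ is therefore unbounded for every data set.

## 6. Concluding remarks

We have found two obstructions to extending the Cox–Reid test. Under Assumption A, both occur in suitable designs as soon as there are two covariance parameters. With a vector parameter of interest, the adjusted likelihood need not have a maximum. With many strata of fixed size, it need not be locally quadratic.

The results do not contradict the favourable simulations of Melo et al. (2009). The poles we construct are logarithmic, and a numerical search started at $\hat\psi$ can easily miss them. Theorem 1 shows that such a local search has to be part of the definition of the test. Theorems 3 and 4 survive that change, but they do not say how large $q$ must be for the effect to be visible. It may be very large when the strata are large. They also keep the stratum size fixed, and so do not conflict with Sartori (2003).

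A separate point concerns the printed Bartlett factor. For covariance matrix $\sigma^2I$, equation (7) in the arXiv version of Melo et al. gives $C=p(n-p+3/2)/T$. In that model $e^{-LR/T}$ has the beta distribution with parameters $(T-n)/2$ and $p/2$, so $E(LR)-p=p(n+1-p/2)/T+O(T^{-2})$. The two agree only for $p=1$. None of our theorems depends on the value of the factor.

## Appendix A. Proof of Theorem 1

Multiplying all responses and covariates by $V(\omega_0)^{-1/2}$ changes $\ell$ by a constant, so we may assume that $V(\omega_0)=I$. The tangent space of $V(\Omega_0)$ at $I$ has dimension $m+1\ge2$. It therefore contains a symmetric matrix $A\ne0$ with $\operatorname{tr}A=0$. Let $\Pi$ be the orthogonal projection onto this tangent space for the Frobenius norm $\|\cdot\|$.

**Lemma A.1.** *There is a positive semidefinite $K\neq0$ such that, with $B=\frac43A^2+K^2$, the function $H(x)=\log|I-2xA+x^2B|$ is positive for $x\ne0$, tends to infinity with $|x|$, and equals $cx^4+O(x^5)$ near zero, where $c>0$.*

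*Proof.* For $\kappa\ge0$ let $r(a,\kappa)=1-2ax+(\frac43a^2+\frac23\kappa)x^2$. Then $r\ge\frac14$ and
$$
\log r(a,\kappa)=-2ax+\tfrac23(\kappa-a^2)x^2+\tfrac43a\kappa x^3+O(x^4). \tag{A.1}
$$
For $a,b>0$ put $H_{a,b}=b\log r(a,ab)+a\log r(-b,ab)$. By (A.1), $H_{a,b}=O(x^4)$. Its derivative is a cubic with positive leading coefficient, divided by $r(a,ab)\,r(-b,ab)$. The cubic must then be a positive multiple of $x^3$. Hence $H_{a,b}$ has the three properties claimed for $H$.

Let $a_k$ and $-b_l$ be the positive and negative eigenvalues of $A$, and put $L=\sum a_k=\sum b_l$. Assign to each eigenvalue a number $\kappa$:

* $\kappa=a_k\sum_l b_l^2/L$ for $a_k$;
* $\kappa=b_l\sum_k a_k^2/L$ for $-b_l$;
* $\kappa=0$ for a zero eigenvalue.

Let $K$ have the eigenvectors of $A$, with eigenvalues $(2\kappa/3)^{1/2}$. Since $\log r$ is concave in $\kappa$, Jensen's inequality gives $H\ge L^{-1}\sum_{k,l}H_{a_k,b_l}$. The numbers $\kappa$ sum to $\operatorname{tr}A^2$, so (A.1) gives $H=O(x^3)$. The lower bound forces the cubic coefficient to vanish and the quartic coefficient to be positive. ∎

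Choose $\tau\times N$ matrices $E_1,E_2,E_3$ with $E_aE_b^\top=N\delta_{ab}I$. Their rows may be taken to be $\big(\sqrt2\cos\{\pi k(i-\frac12)/N\}\big)_{i\le N}$ for $k=1,\dots,3\tau$. Put
$$
U=\tfrac2{\sqrt3}AE_1+KE_2,\qquad R^*=\tfrac{\sqrt3}2E_1+\tfrac12E_3 .
$$
The four covariates are linearly independent, because $A$ is not a multiple of $I$. Define
$$
\Gamma(R)=(\Gamma_0,\Gamma_1,\Gamma_2)=N^{-1}(RR^\top,\ RE_1^\top,\ RE_2^\top),\qquad\Gamma^*=\Gamma(R^*).
$$

**Lemma A.2.** *There are smooth functions $u,w$ on a neighbourhood of $\Gamma^*$, vanishing at $\Gamma^*$, with the following properties. Neither the functions nor the neighbourhood depend on $N$.*

*(i) If $\Gamma(R)$ is in the neighbourhood and $w\ge0$, then (1) has a unique maximizer in $\phi$, and it is interior. For fixed $N$, uniformly over such $R$, we have $\ell_p=O(1)$ and $|j|\asymp w+|u|^{2/3}$.*

*(ii) Along $R=(1-\rho^2)^{1/2}E_3+\rho E_1+eE_2$, at $(\rho,e)=(\sqrt3/2,0)$, we have $\partial_\rho u=0$, $\partial_eu\ne0$ and $\partial_\rho w\ne0$.*

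*Proof.* We first maximize over $\omega$. For $S\succ0$ let
$$
\Phi(S)=\inf_\omega\{\log|V|+\operatorname{tr}(V^{-1}S)\}-\tau=\log|S|+\inf_\omega\mathcal D(S,V),
$$
where $\mathcal D(S,V)=\operatorname{tr}(V^{-1}S)-\log|V^{-1}S|-\tau\ge0$.

If $S$ is near $I$, every near-minimizer has $V$ near $I$. By Assumption A it has $\omega$ near $\omega_0$, where the Hessian in $\omega$ is positive definite. The minimizer is therefore unique, interior and smooth in $S$. Near $(I,I)$, $\mathcal D(S,V)$ equals $\frac12\|S-V\|^2$ up to terms of third order. Hence
$$
\Phi(I+J)=\operatorname{tr}J-\tfrac12\|\Pi J\|^2+O(\|J\|^3). \tag{A.2}
$$

It remains to minimize $f(x)=\Phi(S(x;\Gamma))$ over $x=\varsigma$, where
$$
S(x;\Gamma)=N^{-1}(R-xU)(R-xU)^\top=\Gamma_0-x(C_\Gamma+C_\Gamma^\top)+x^2B,\qquad C_\Gamma=\tfrac2{\sqrt3}\Gamma_1A+\Gamma_2K .
$$
At $\Gamma^*$ this matrix is $I-2xA+x^2B$. It lies within $O(x^2)$ of $V(\Omega_0)$, because $A$ is a tangent vector. Thus $0\le f-H=O(x^4)$, and at $(0,\Gamma^*)$ we have $f=f'=f''=f'''=0$ and $f''''>0$.

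Choose $\eta>0$ so that $f$ is smooth, with $f''''$ between two positive constants, for $|x|\le\eta$ and $\Gamma$ near $\Gamma^*$. To exclude $|x|\ge\eta$, note that $|Av|\le\frac{\sqrt3}2|B^{1/2}v|$ and $|Kv|\le|B^{1/2}v|$ for every vector $v$. Consequently
$$
v^\top S(x;\Gamma^*)v\ge\big(1-\tfrac{\sqrt3}2\big)\big(|v|^2+x^2v^\top Bv\big),
$$
$$
\big|v^\top\{S(x;\Gamma)-S(x;\Gamma^*)\}v\big|\le C\|\Gamma-\Gamma^*\|\big(|v|^2+x^2v^\top Bv\big).
$$
It follows that $f(x)\ge H(x)-o(1)$, uniformly in $x$, as $\Gamma\to\Gamma^*$. Also $f(0)\to0$. By Lemma A.1, all global minimizers lie in $(-\eta,\eta)$ when $\Gamma$ is close to $\Gamma^*$.

Let $x_*(\Gamma)$ be the zero of $f'''$ in this interval. It is smooth by the implicit function theorem. Define $u=f'(x_*)$ and $w=f''(x_*)$. Taylor's theorem gives
$$
f'(x_*+\zeta)=u+w\zeta+c_1\zeta^3,\qquad f''(x_*+\zeta)=w+c_2\zeta^2,
$$
where $c_1,c_2$ stay between two positive constants.

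If $w\ge0$, then $f$ is strictly convex on $[-\eta,\eta]$ and has a unique minimizer. There $|u|=w|\zeta|+c_1|\zeta|^3$. This implies $\zeta^2\le C|u|^{2/3}$ and $|u|^{2/3}\le C(w+\zeta^2)$, so $f''\asymp w+|u|^{2/3}$. The Schur complement formula gives $|j|=\frac N2f''\,|j_{\omega\omega}|$, which proves (i).

Since $f''=f'''=0$ at $(0,\Gamma^*)$, the differentials of $u$ and $w$ at $\Gamma^*$ are those of $f'(0)$ and $f''(0)$. On the surface in (ii),
$$
S=(1+e^2)I-2xJ+x^2B,\qquad J=\tfrac{2\rho}{\sqrt3}A+eK .
$$
By (A.2), up to $O(e^2)$ we have $f'(0)=-2e\operatorname{tr}K$ and $f''(0)=2\operatorname{tr}B-4\|\Pi J\|^2$. Hence $\partial_\rho u=0$, $\partial_eu=-2\operatorname{tr}K$ and $\partial_\rho w=-16\|A\|^2/\sqrt3$. ∎

We now prove the theorem. For any $\tau\times N$ matrix $\mathcal E$, put
$$
R(\rho,e)=(1-\rho^2)^{1/2}\mathcal E+\rho E_1+eE_2 .
$$
Then $\Gamma(R(\rho,e))$ is a smooth function of $(\rho,e,\Gamma(\mathcal E))$ that does not involve $N$. Apply the implicit function theorem, using Lemma A.2(ii). It gives a fixed neighbourhood $\mathcal G$ of $\Gamma(E_3)=(I,0,0)$ such that, if $\Gamma(\mathcal E)\in\mathcal G$, the equations $u=w=0$ have a solution $(\rho,e)$ with nonsingular Jacobian.

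By Lemma A.2(i), $|j|=0$ at this solution. There are also nearby points with $w>0$ at which $|j|$ is positive and arbitrarily small.

Two operations preserve these conclusions. Adding a multiple of $U$ to $R$ only translates $\varsigma$. Multiplying $R$ by $c\neq0$ corresponds to the bijection $(\varsigma,V)\mapsto(c\varsigma,c^2V)$, which is a diffeomorphism on interior points. It changes $\ell_p$ by $-T\log|c|$ and multiplies $|j|$ by a positive continuous factor.

Dividing by $(1-\rho^2)^{1/2}$, we conclude that if $\Gamma(\mathcal E)\in\mathcal G$, then the plane $\mathcal E+\operatorname{span}(E_1,E_2)$ contains a pole near which $\ell_{pa}$ is unbounded.

For (a), take $\mathcal E=Y-E(Y)$. The statistic $\Gamma(\mathcal E)$ has mean $(V(\omega),0,0)$. For $\omega$ near $\omega_0$, normal and $\chi^2$ tail bounds show that it lies in $\mathcal G$ with probability at least $1-Ce^{-cN}$.

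For (b), take $\mathcal E=E_3+Y/t$, and set any further components of $\psi$ to zero. For all large $|t|$ we have $\Gamma(\mathcal E)\in\mathcal G$. Multiplying by $t$ gives a pole with $\psi_3=-t$, near which $\ell_{pa}$ is unbounded. ∎

## Appendix B. Proof of Theorem 2

The argument is a counterpart of the fact that conjugate cut points in Riemannian geometry have codimension at least two (Itoh and Tanaka, 1998).

Let $P$ project $\mathbb R^N$ orthogonally onto the complement of the rows of all $n$ covariates. Its rank is at least $\tau$. The set $\mathcal R=\{R:RPR^\top\succ0\}$ is open, has full measure, and is invariant under adding multiples of $X_1$. Define
$$
\mathcal S=\{(R,\phi):R\in\mathcal R,\ \phi\text{ interior},\ \ell_\phi=0\}.
$$

Consider the score in a direction $(c,d)$ of $(\varsigma,\omega)$. Its gradient with respect to $R$ is
$$
V^{-1}U_c+V^{-1}\dot V_dV^{-1}z,\qquad U_c=\sum c_bU_b,\quad \dot V_d=\sum d_k\,\partial V/\partial\omega_k .
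$$
Suppose that this gradient vanishes. Multiplying on the right by $P$ gives $\dot V_d=0$, because $zP=RP$ has rank $\tau$. Hence $d=0$, and then $c=0$. So $\mathcal S$ is a smooth manifold of dimension $T$. A vector $(0,v)$ is tangent to it exactly when $jv=0$.

Let $\pi:\mathcal S\to\mathbb R^{T-1}$ send $(R,\phi)$ to $R$ modulo multiples of $X_1$. By Fubini's theorem, it suffices to show that $\pi$ maps the singular local maximizers to a null set.

Where $\dim\ker j\ge2$, the rank of $d\pi$ is at most $T-2$. The image of these points is null by Sard's theorem.

Now suppose that $\ker j$ is spanned by one vector $v$. Along any curve, the derivative of $|j|$ at this point is a fixed nonzero multiple of the derivative of $v^\top jv$. Keep $\phi$ fixed and deform $z$ to
$$
z_t=(1-t)z(I-P)+M_tzP .
$$
Since $zPz^\top\succ0$, for small $t$ we can choose $M_t$ smoothly, with $M_0=I$, so that $z_tz_t^\top=(1-t)zz^\top+tNV$.

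The score and $j$ are affine in the statistics $zU_b^\top$ and $zz^\top$. Along this curve these statistics move linearly towards their expectations under $\phi$. The score therefore stays zero, and $j_t=(1-t)j+t\,i$, where $i\succ0$ is the expected information. The derivative of $v^\top j_tv$ is $v^\top iv>0$. Thus the points with $\dim\ker j=1$ form a submanifold $\mathcal S_1$ of dimension $T-1$.

At a local maximizer in $\mathcal S_1$, the first two derivatives of $\ell(\phi+tv)$ vanish at $t=0$, so the third vanishes too. This says that $(0,v)$ is tangent to $\mathcal S_1$. Since $d\pi(0,v)=0$, the point is critical for the restriction of $\pi$ to $\mathcal S_1$. A second application of Sard's theorem completes the proof. ∎

## Appendix C. Proof of Theorem 3

*Increments in one stratum.* Put $R=Y_1-\psi^{(0)}E_2$ and $\xi_\delta=g(R)-g(R-\delta E_2)$. Translation of a finite measurable function is continuous in measure on bounded sets. Hence $\xi_\delta\to0$ in probability as $\delta\downarrow0$. We claim that, for some $c>0$ and all small $\delta$,
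$$
P(\xi_\delta\ge3)\ge c\,\delta^{5/3}. \tag{C.1}
$$

By Lemma A.2(ii), there is a neighbourhood of $R^*$ on which $(u,w)$ is a submersion and the derivative of $u$ along $E_2$ is bounded away from zero. In a smaller fixed neighbourhood, consider the event
$$
|u|\le\epsilon^{3/2}\delta,\qquad \epsilon\delta^{2/3}\le w\le2\epsilon\delta^{2/3}.
$$
Since $R$ has a positive continuous density, this event has probability at least $c_\epsilon\delta^{5/3}$.

On the event, $w+|u|^{2/3}\le3\epsilon\delta^{2/3}$ at $R$. Passing to $R-\delta E_2$ changes $w$ by $O(\delta)$, so $w$ remains positive for small $\delta$. At that point $|u|\ge c'\delta$, where $c'$ does not depend on $\epsilon$ once $\epsilon$ is small. Lemma A.2(i) gives $\xi_\delta\ge\frac12\log(1/\epsilon)-C$. Fixing $\epsilon$ small enough proves (C.1).

*Anticoncentration.* Write $Q(\xi)=\sup_xP(x\le\xi\le x+1)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent variables satisfy
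$$
Q\Big(\sum\xi_k\Big)\le C\Big[\sum\{1-Q(\xi_k)\}\Big]^{-1/2}
$$
with an absolute constant $C$. An interval of length one misses either $[-1,1]$ or $[3,\infty)$. Hence $1-Q(\xi_\delta)\ge c\delta^{5/3}$ for small $\delta$. For each fixed $L$, it follows that
$$
P\{|\ell_{pa}(\psi^{(0)}+\delta)-\ell_{pa}(\psi^{(0)})|\le L\}\to0\quad\text{if }\delta\to0\text{ and }q\delta^{5/3}\to\infty. \tag{C.2}
$$

*Divergence.* Let $\delta_q=\min(r_q,q^{-11/20})$, so that $q\delta_q^{5/3}\to\infty$ and $q\delta_q^2\to0$. Fix an integer $M$, and put $\psi_i=\psi^{(0)}+i\delta_q/M$. For $0\le i\le M$ define the events
$$
\mathcal B_i=\{\ell_{pa}(\psi_{i+k})\le\ell_{pa}(\psi_i)+L\ \text{ for all }|k|\le M\}.
$$
Shifting every $Y_k$ by $\theta E_2$, with $|\theta|\le\delta_q$, has Kullback–Leibler divergence $O(q\delta_q^2)$. It therefore changes all probabilities by $o(1)$. In particular, $P(\mathcal B_i)=P(\mathcal B_0)+o(1)$.

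For $i\ne k$, the event $\mathcal B_i\cap\mathcal B_k$ implies $|\ell_{pa}(\psi_i)-\ell_{pa}(\psi_k)|\le L$. Its probability tends to zero, by the same shift and (C.2). Bonferroni's inequality now gives $\limsup P(\mathcal B_0)\le1/(M+1)$.

If the quantity in the theorem is at most $L$, then $\mathcal B_0$ occurs. Since $M$ is arbitrary, the first assertion follows.

*The unadjusted likelihood.* After maximizing over the scale of $V$, one stratum contributes
$$
g_p(R)=\text{const}-\inf_{\varsigma,\omega}\Big\{\tfrac N2\log|V|+T\log\|V^{-1/2}(R-\varsigma U)\|\Big\}.
$$
Let $P$ now project onto the complement of the rows of $E_1$ and $E_2$, and let $\lambda$ be the least eigenvalue of $RPR^\top$. Each function inside the infimum has derivative along $E_2$ bounded in absolute value by
$$
T\,\|V^{-1/2}E_2\|\big/\|V^{-1/2}RP\|\le T(N/\lambda)^{1/2}.
$$
The matrix $RPR^\top$ is Wishart with $N-2\tau\ge\tau+2$ degrees of freedom, so $E\lambda^{-1}<\infty$. Thus $\theta\mapsto g_p(R-\theta E_2)-g_p(R)$ is Lipschitz with a square-integrable constant.

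Its mean is a Gaussian convolution, hence smooth, and it is even by the symmetry of the errors. The sum of the means over strata is therefore $O(qr_q^2)$ on $|\theta|\le r_q$. The centred sum is the integral of its derivative, whose standard deviation is $O(q^{1/2})$. Its expected supremum is therefore $O(q^{1/2}r_q)$. Both bounds are $O(1)$ when $r_q=O(q^{-1/2})$. ∎

## Appendix D. Proof of Theorem 4

Numbered results cited in this appendix are from van der Vaart (1998), unless stated otherwise.

Put $\theta=\psi-\psi^{(0)}$. In one centre, let $D\sim\mathcal N(0,v)$ be the difference of the arm means minus $\psi^{(0)}$, and let $p_D$ be its density. Let $s=(s_1,s_2)$ be the sample variances, with divisors $N_1$ and $N_2$. They are independent of $D$.

With $d=D-\theta$, the centre contributes $g_p(d,s)=-\min_xF(x)$ to $\ell_p$, up to a constant, where
$$
F(x)=\tfrac{N_1}2\log\hat\omega_1+\tfrac{N_2}2\log\hat\omega_2,\qquad \hat\omega_1=s_1+x^2,\quad\hat\omega_2=s_2+(d-x)^2 .
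$$
Its adjustment is $a(d,s)=-\frac12\log|j|$, where, at the minimizer,
$$
|j|=\frac{N_1N_2\,F''(x)}{4\,\hat\omega_1^2\hat\omega_2^2}.
$$
At ties we take the smaller value of $|j|$, which makes $a$ upper semicontinuous. Write $g=g_p+a$. For the expected information, replace $F''$ by $N_1/\hat\omega_1+N_2/\hat\omega_2$; the steps below apply unchanged.

*Step 1: part (a).* The function $g_p$ is even in $d$ and decreases strictly to $-\infty$ as $|d|$ grows. It is Lipschitz with constant $N_2/(2\sqrt{s_2})$, which is square-integrable because $N_2\ge4$.

Hence $Eg_p(D-\theta,s)$ is smooth and has its unique maximum at zero. Its second derivative there is $v^{-2}\operatorname{cov}(g_p,D^2)<0$. Wald's theorem on $[-\infty,\infty]$ (Theorem 5.14) gives consistency.

For a Lipschitz criterion that is almost surely differentiable at the true value and has a nondegenerate expected maximum, Theorem 5.23 and Lemma 19.31 give asymptotic normality and a local quadratic expansion. This proves (a), with $c=v^2E(\partial_dg_p)^2/|\operatorname{cov}(g_p,D^2)|$.

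*Step 2: the two modes.* Let $d>0$. All minimizers lie in $[0,d]$. Suppose that $s_1/d^2\to0$ and $s_2/d^2\to0$.

At a minimizer of $F$ over $[0,d/2]$, the inequality $F(x)\le F(0)$ gives $x^2=O(s_1)$. The equation $F'(x)=0$ then gives $x=O(s_1/d)$. At this minimizer,
$$
F=\tfrac{N_1}2\log s_1+N_2\log d+o(1),\qquad |j|\asymp s_1^{-3}d^{-4}. \tag{D.1}
$$
The same holds over $[d/2,d]$ with the indices interchanged.

Now take $s$ small, with $\frac12<s_1^{N_1}/s_2^{N_2}<2$, and let $d$ range over $[\frac12,2]$. By (D.1), the second mode is the global minimizer near $d=\frac12$, and the first is the global minimizer near $d=2$.

Since $N_1>N_2$, we have $s_1/s_2\to\infty$ in this region. The values of $|j|$ at the two modes therefore lie in separated ranges. So, for a nonempty open set of $s$, the function $a(\cdot,s)$ passes from one range to the other on $[\frac12,2]$.

*Step 3: bounded variation.* The numerator of $F'$ is
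$$
(N_1+N_2)x^3-(2N_1+N_2)d\,x^2+(N_1d^2+N_1s_2+N_2s_1)x-N_2d\,s_1 .
$$
A minimizer with $F''=0$ is a triple root. Comparing coefficients shows that then $d\ne0$ and that $s_1/d^2$ and $s_2/d^2$ take fixed values. These are the cusps found by Drton (2008). We discard the null set of $s$ with the corresponding ratio $s_1/s_2$.

For every other $s$, the function $b(d,s)=a(d,s)-\log(1+d^2)$ is bounded in $d$. This follows from compactness for bounded $d$, and from (D.1) for large $|d|$.

The function $e^{2b}$ is semialgebraic, since $e^{2F}$ is a polynomial and $|j|$ is rational. By monotonicity and uniform finiteness for semialgebraic families (van den Dries, 1998, Chapter 3), $b(\cdot,s)$ is continuous and monotone between boundedly many points. Its total variation $\Delta(s)$ is therefore at most $C\sup_d|b(d,s)|$.

The function $\exp(2\sup_d|b|)$ is also semialgebraic, so it satisfies a nontrivial polynomial equation whose coefficients are polynomials in $s$. Cauchy's bound on roots gives
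$$
\Delta(s)\le C\big\{1+\log(1+|s|)+\big|\log|P_0(s)|\big|\big\}
$$
for a nonzero polynomial $P_0$. The density of $s$ is bounded and decays exponentially. Hence $\Delta$ and $\sup_d|b|$ have moments of all orders.

Let $J(y,s)=b(y+,s)-b(y-,s)$, and define
$$
\nu^2=E\sum_yp_D(y)J(y,s)^2 .
$$
This is at most $CE\Delta^2<\infty$. It is positive by Step 2 and piecewise continuity.

*Step 4: part (b).* For an interval $I$, let $\Delta_I$ be the variation of $b(\cdot,s)$ over $D+I$. Fubini's theorem gives $E(\Delta_I\mid s)\le\|p_D\|_\infty|I|\,\Delta(s)$. Since $\Delta_I\le\Delta$,
$$
E\Delta_I^k\le C_k|I|\qquad(k\ge1). \tag{D.2}
$$
The remainder $g-b$ is Lipschitz with a square-integrable constant.

Consider the functions $m_\theta=g(D-\theta,s)-g(D,s)$ for $|\theta|\le\delta\le1$. By (D.2), they have an envelope of $L^2$ norm $O(\delta^{1/2})$. Splitting $[-\delta,\delta]$ into equal intervals covers them by $O(\epsilon^{-2})$ brackets of size $\epsilon\delta^{1/2}$. Also $E(m_\theta-m_{\theta'})^2\le C|\theta-\theta'|$.

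For fixed $s$, and apart from finitely many points, $b$ is the sum of a step function and a continuous function of bounded variation. The continuous part is uniformly continuous, so its mean squared increment over a length $\delta$ is $o(\delta)$. Only the steps contribute in the limit. Dominated convergence, with bound $C\Delta^2$, gives
$$
\delta^{-1}E(m_{t\delta}-m_{t'\delta})^2\to\nu^2|t-t'|\qquad(\delta\downarrow0). \tag{D.3}
$$

Take $\delta=q^{-1/3}$ and $t$ in a compact interval. We apply the central limit theorem for changing classes (Theorem 19.28) to the functions $\delta^{-1/2}m_{t\delta}$. Its hypotheses hold as follows.

* The bounds above give $L^2$ equicontinuity, envelopes bounded in $L^2$, and uniformly small bracketing integrals.
* The Lindeberg condition holds. Indeed, the envelope of the Lipschitz part tends to zero in $L^2$, and by (D.2) the envelope of the other part has fourth moment $O(1/\delta)=o(q)$.
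* The covariances converge to those of $\nu W$, by (D.3) and polarization.

Finally, $Em_\theta$ is smooth and even. Hence $Em_\theta=-\frac12\gamma\theta^2+o(\theta^2)$, with $\gamma=-v^{-2}\operatorname{cov}(g,D^2)$. Adding this mean to the centred process proves (b).

*Step 5: part (c).* Suppose that $\gamma>0$, and let $\mathbb G_q$ denote the empirical process. The bracketing maximal inequality (Corollary 19.35) gives
$$
E\sup_{|\theta|\le\delta}|\mathbb G_qm_\theta|\le C\delta^{1/2},
$$
while $Em_\theta\le-\gamma\theta^2/4$ near zero. By (a), $\tilde\psi$ is consistent. Its search window also contains any fixed multiple of the $q^{-1/3}$ neighbourhood of $\psi^{(0)}$ with probability tending to one.

Under these conditions Theorem 5.52 gives $\tilde\psi-\psi^{(0)}=O_P(q^{-1/3})$. The process $\mathbb Z$ is continuous, tends to $-\infty$, and almost surely has a unique maximizer. The two limits now follow from (b) and the argmax continuous mapping theorem (Kim and Pollard, 1990, Lemma 2.6 and Theorem 2.7).

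It remains to show that $\gamma>0$ for large arms. Let $N_1,N_2\to\infty$ in a fixed ratio. The inequality $\log(1+x)\le x$ gives
$$
0\le g_p(0,s)-g_p(D,s)\le\frac{D^2}{2(s_1/N_1+s_2/N_2)} .
$$
The right side is eventually bounded in $L^4$, and the middle expression equals $D^2/(2v)+o_P(1)$. Hence $\operatorname{cov}(g_p,D^2/v)\to-1$.

Up to an additive constant, $a$ is a fixed function of $(D,s)$ along this sequence. It is continuous at the point where $D=0$ and $s$ equals the true variances. The pair $(D,s)$ leaves any neighbourhood of that point with exponentially small probability.

By Stirling's formula and the bound $xe^{1-x}\le1$, the density of $(D,s)$ is at most $CN_1^{3/2}$ times its density for the first arm sizes in the sequence. With the additive constant removed, Step 3 therefore gives $Ea^4=O(N_1^{3/2})$. The Cauchy–Schwarz inequality now shows that $\operatorname{var}a\to0$. Thus $v\gamma\to1$, and $\gamma>0$ for all sufficiently large arms. ∎

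## References

Bellio, R., Kosmidis, I., Salvan, A., Sartori, N. (2020). Parametric bootstrap inference for stratified models with high-dimensional nuisance specifications. arXiv:2010.16186.

Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics* 16, 31–41.

Cox, D.R., Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *Journal of the Royal Statistical Society B* 49, 1–39.

DiCiccio, T.J., Stern, S.E. (1994). Frequentist and Bayesian Bartlett correction of test statistics based on adjusted profile likelihoods. *Journal of the Royal Statistical Society B* 56, 397–408.

Drton, M. (2008). Multiple solutions to the likelihood equations in the Behrens–Fisher problem. *Statistics and Probability Letters* 78, 3288–3293.

Itoh, J., Tanaka, M. (1998). The dimension of a cut locus on a smooth Riemannian manifold. *Tohoku Mathematical Journal* 50, 571–575.

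Kim, J., Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Maddala, G.S. (1971). The use of variance components models in pooling cross section and time series data. *Econometrica* 39, 341–358.

Melo, T.F.N., Ferrari, S.L.P., Cribari-Neto, F. (2009). Improved testing inference in mixed linear models. *Computational Statistics and Data Analysis* 53, 2573–2582. arXiv:0806.3769.

Rogozin, B.A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications* 6, 94–97.

Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* 90, 533–549.

Sugiura, N., Gupta, A.K. (1987). Maximum likelihood estimates for Behrens–Fisher problem. *Journal of the Japan Statistical Society* 17, 55–60.

Sundberg, R. (2010). Flat and multimodal likelihoods and model lack of fit in curved exponential families. *Scandinavian Journal of Statistics* 37, 632–643.

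van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Whitney, H. (1955). On singularities of mappings of Euclidean spaces. I. Mappings of the plane into the plane. *Annals of Mathematics* 62, 374–410.

Zucker, D.M., Lieberman, O., Manor, O. (2000). Improved small sample inference in the mixed linear model: Bartlett correction and adjusted likelihood. *Journal of the Royal Statistical Society B* 62, 827–838.
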